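# Equivalence of Polynomial Learnability and Deterministic Occam Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a deterministic converse to Occam's razor, with no complexity assumption. There is a single deterministic polynomial-time algorithm $U$ that fits every set of labeled Boolean vectors exactly and has the following property: a concept class is polynomially predictable if and only if the hypotheses that $U$ produces on samples from the class, of all sizes, form a class of polynomial VC dimension. The earlier converses of Board and Pitt and of Schapire give randomized algorithms. We also settle the question of Haussler, Kearns, Littlestone, and Warmuth on whether coin flips are needed when the sample is a multiset. They are not needed for prediction, even over the reals, or for Boolean hypothesis spaces that can represent tables. They can be removed for every Boolean hypothesis space if and only if promise-P equals promise-BPP.

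## 1. INTRODUCTION

The basic method for learning in the model of Valiant (1984) is Occam's razor (Blumer *et al.*, 1987, 1989). If an efficient algorithm always fits its sample, and draws its hypotheses from a sufficiently small class, then it learns. This condition involves no probability. If it were also necessary, learnability would be a worst-case property of a deterministic computation.

The known converses all use randomness. Haussler, Kearns, Littlestone, and Warmuth (1991), cited below as HKLW, show that for concepts of polynomial size and hypothesis spaces of polynomial VC dimension, learning is equivalent to finding consistent hypotheses in random polynomial time. Board and Pitt (1992) obtain randomized Occam algorithms for learnable classes that are closed under exceptions. Schapire (1990) obtains them for all learnable classes when the form of the hypothesis is unrestricted; see also Li *et al.* (2003). Each of these arguments runs the learner on random draws from the given sample. We know of no earlier general way to remove these draws without an unproved complexity assumption.

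HKLW do remove the coins from a learning algorithm, by taking random bits from the order of its examples. A fixed set of examples offers no such source. They point out that the equivalence of deterministic and randomized learning might already fail when the sample is random but is presented as a multiset.

In Section 3 we show that randomness can be removed even in the worst case. We give a deterministic polynomial-time algorithm $U$ that depends only on the set of distinct examples and always fits it. For every polynomially predictable class over $\{0,1\}^n$, it produces at most $2^{\mathrm{poly}(n,s)}$ different hypotheses on samples of concepts of size at most $s$. The bound is independent of the sample size, and $U$ is told neither $s$ nor the class. Thus polynomial predictability is characterized by the VC dimension of the image of the class under one fixed map. The polynomials involved are large, and we have not tried to reduce them.

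The proof has two parts. First we show that one short advice string can replace the random draws for *all* samples of *all* sizes, and that most strings will serve. This step combines the counting argument of Adleman (1978) with blockwise reduction in the style of Matoušek (1995). Following Goldreich and Wigderson (2002), we then extract candidate advice from the input. Their method gives algorithms that fail on a small set of inputs. Our observation is that such failures are harmless to an Occam algorithm: it can memorize the sample, and each exceptional sample adds only one hypothesis to its range. Independence of the class comes from enumerating machines, as in Levin (1973).

Section 4 answers the multiset question, including the cases of restricted hypothesis spaces and real domains. Section 5 measures hypotheses by circuit size. A deterministic algorithm can always produce a consistent hypothesis that *has* a small circuit. If it could always *output* a small circuit, then $\mathrm{BPP}\ne\mathrm{NEXP}$ would follow. So the occasional long outputs of our algorithms cannot be eliminated without settling that open problem. For other connections between derandomized learning and lower bounds, see Oliveira and Santhanam (2018) and Goldberg *et al.* (2026).

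## 2. MODELS OF LEARNING AND FITTING

### 2.1. Examples, Concepts, and Algorithms

Except in Theorem 4.3, the domain is $X_n=\{0,1\}^n$. A concept is a subset of $X_n$, identified with its indicator function. A concept class $\mathbf C$ comes with a size measure, and $C_{n,s}$ denotes its concepts on $X_n$ of size at most $s$. Hypothesis spaces are assumed to be polynomially evaluatable. Logarithms are to base 2.

An *example* of $c$ is a pair $\langle x,c(x)\rangle$. A *list* is a sequence of examples, possibly with repetitions, and $\operatorname{err}_Z(h)$ is the fraction of entries of the list $Z$ that $h$ misclassifies. A *labeled set* is a nonempty set of examples with distinct points. We encode a labeled set of size $m$ by its sorted list, using $m(n+1)$ bits.

**DEFINITION 2.1.** $\mathbf C$ is *polynomially learnable by* $\mathbf H$ if there is a randomized polynomial-time algorithm that maps lists of examples of concepts in $\mathbf C$ to representations in $\mathbf H$ and has the following property. For every $c\in C_{n,s}$ and every distribution $D$, given at least $\mathrm{poly}(n,s,1/\varepsilon,1/\delta)$ independent examples, it outputs with probability at least $1-\delta$ a hypothesis of error at most $\varepsilon$ under $D$. We call $\mathbf C$ *polynomially predictable* if it is polynomially learnable by Boolean circuits.

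This is the functional model of HKLW. By their Theorems 3.1 and 5.1, polynomial predictability coincides with learnability by some polynomially evaluatable hypothesis space in any of their models. We call $\mathbf H$ *regular* if it contains $\emptyset$, $X_n$, and all singletons, with efficiently computable representations.

**DEFINITION 2.2.** A *fitting algorithm* is a deterministic polynomial-time algorithm $F$ that maps every labeled set to a circuit consistent with it. Given a list, it first sorts the list and discards repetitions. For a set $\mathcal C$ of concepts on $X_n$, its *effective hypothesis space* is

$$F(\mathcal C)=\{\text{the concept computed by }F(S): S\text{ is a labeled set of some }c\in\mathcal C\}.$$

Taking $S$ to be a whole truth table shows that $\mathcal C\subseteq F(\mathcal C)$. The trivial fitting algorithm outputs the *table* of $S$, a circuit that accepts exactly the positive points of $S$. Its effective hypothesis space contains every subset of every target.

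Blumer *et al.* (1989) require of an Occam algorithm that its hypotheses on samples of size $m$ have VC dimension at most a polynomial times $m^\alpha$, for some $\alpha<1$. We will achieve $\alpha=0$, with circuits as hypotheses.

### 2.2. Two Tools

**LEMMA 2.1** (Hoeffding, 1963). *The average of $k$ independent random variables with values in $[0,1]$ exceeds its expectation by $\eta$ or more with probability at most $e^{-2\eta^2k}$. The same bound holds for the lower tail.*

**LEMMA 2.2.** *Given $w\in\{0,1\}^N$ and $\ell$, one can compute deterministically, in time polynomial in $N$ and $\ell$, a set $\Gamma_\ell(w)\subseteq\{0,1\}^\ell$ with the following property. If $G$ contains at least half of $\{0,1\}^\ell$, then fewer than $2^{2\ell}$ strings $w$ of length $N$ satisfy $\Gamma_\ell(w)\cap G=\emptyset$.*

*Proof.* For all $N'\ge2\ell$, Guruswami *et al.* (2009) construct a polynomial-time map

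$$E:\{0,1\}^{N'}\times\{0,1\}^{O(\log N')}\to\{0,1\}^{\ell}$$

whose output is within statistical distance $1/4$ of uniform whenever the first argument has min-entropy at least $2\ell$ and the second is uniform and independent. Pad $w$ with $2\ell$ zeros, and let $\Gamma_\ell(w)$ consist of the outputs for all values of the second argument. If $2^{2\ell}$ strings $w$ missed $G$, the uniform distribution on them would contradict the property of $E$. ■

## 3. A DETERMINISTIC CONVERSE TO OCCAM'S RAZOR

**THEOREM 3.1.** *There is a fitting algorithm $U$ such that, for every concept class $\mathbf C$ over the Boolean domain, the following are equivalent:*

(a) *$\mathbf C$ is polynomially predictable.*

(b) *$\log|U(C_{n,s})|$ is bounded by a polynomial in $n$ and $s$.*

(c) *$\operatorname{VCdim}(U(C_{n,s}))$ is bounded by a polynomial in $n$ and $s$.*

(d) *$U$ is a polynomial learning algorithm for $\mathbf C$.*

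It is tempting to run a randomized Occam algorithm on $S$ with coins taken from $\Gamma_\ell(S)$. Lemma 2.2 says nothing about this procedure, because the set of successful coin sequences itself depends on $S$. A union bound over all $S$ removes the dependence, but requires more random bits than $S$ contains. The next lemma gives a set of good strings that is independent of the sample, although each string may be exponentially shorter than the sample.

Let $t\ge64$ be a power of two with $t>n$. A *probe* is a list of $t$ examples together with $t$ bits. An *advice string* is a string of $t^{20}$ bits.

**LEMMA 3.1.** *There is a deterministic algorithm that takes $t$, an advice string $\rho$, and a list $Z$ of $M\le2^t$ examples, and computes in time polynomial in $t$ and $M$ a set $P(\rho,Z)$ of probes made from examples in $Z$, with the following property.*

*Let $\mathcal C$ and $\mathcal H$ be sets of concepts on $X_n$, with $|\mathcal H|\le2^t$. Let $A$ map probes labeled by concepts in $\mathcal C$ to members of $\mathcal H$. Suppose that for every $c\in\mathcal C$ and every distribution, $A$ applied to $t$ independent examples and $t$ fair bits has error at most $\gamma$ with probability at least $1/2$.*

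*Then at least $3/4$ of the advice strings $\rho$ are good, in the sense that for every list $Z$ of at most $2^t$ examples of a concept in $\mathcal C$, some $\tau\in P(\rho,Z)$ satisfies*

$$\operatorname{err}_Z(A(\tau))\le\gamma+1/t.$$

We first derive the theorem and then prove the lemma.

Fix an enumeration $M_1,M_2,\ldots$ of probabilistic machines such that $t$ steps of $M_i$ can be simulated in time polynomial in $i$ and $t$. Let $\mathcal H_t$ consist of the empty concept and the concepts on $X_n$ that have circuit encodings shorter than $t$ bits. Then $|\mathcal H_t|\le2^t$.

For $i,q\le t$, define a map $A_{i,q,t}$ from probes to $\mathcal H_t$ as follows. Run $M_i$ on the first $q$ examples of the probe, using the bits of the probe as coins. If it halts in fewer than $t$ steps with an $n$-input circuit, return that circuit. Otherwise return the empty concept.

**ALGORITHM $U$.** The input is a labeled set $S$ of size $m$. Put $T=6n+1$. Go through the powers of two $t$ with $\max(64,n+1)\le t\le m$ in increasing order. For each $t$ and each $\rho\in\Gamma_{t^{20}}(S)$, make the following attempt.

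1. Give every $z\in S$ the weight $w(z)=1$.
2. For $j=1,\ldots,T$, do the following.
   - Let $W$ be the total weight. Form a list $Z$ containing $\lceil mw(z)/W\rceil$ copies of each $z\in S$.
   - Among the hypotheses $A_{i,q,t}(\tau)$ with $i,q\le t$ and $\tau\in P(\rho,Z)$, let $h_j$ be the first with $\operatorname{err}_Z(h_j)\le1/8$. If there is none, abandon the attempt.
   - Double the weight of each example that $h_j$ misclassifies.
3. Output the majority of $h_1,\ldots,h_T$ and halt.

If no attempt is completed, output the table of $S$.

Step 2 is a standard form of boosting (Freund and Schapire, 1997).

**LEMMA 3.2.** *$U$ is a fitting algorithm.*

*Proof.* Every list $Z$ has length at most $2m\le2^{n+1}\le2^t$, so $P(\rho,Z)$ is defined. Since $t\le m$ and the weights have $O(n)$ bits, Lemmas 2.2 and 3.1 give a running time polynomial in $m$ and $n$.

The table is consistent with $S$, so consider a completed attempt. Each $h_j$ misclassifies at most $m/4$ entries of its list, and hence examples of total weight at most $W/4$. The final total weight is therefore at most $2^n(5/4)^T$. This is less than $2^{T/2}$, because $(4\sqrt2/5)^6>2$. An example misclassified by the majority would alone have weight greater than $2^{T/2}$, so there is no such example. ■

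**LEMMA 3.3.** *Let $\mathcal C$ be a set of concepts on $X_n$, and let $t\ge\max(64,n+1,i,q)$ be a power of two. Suppose that for every $c\in\mathcal C$ and every distribution, with probability at least $1/2$, machine $M_i$ on $q$ independent examples halts in fewer than $t$ steps with a circuit of error at most $1/16$. Then*

$$\log|U(\mathcal C)|\le3t^{20}.$$

*Proof.* Apply Lemma 3.1 to $\mathcal C$, $\mathcal H_t$, and $A_{i,q,t}$ with $\gamma=1/16$. Let $G$ be the set of good advice strings. It does not depend on any sample. Divide the labeled sets $S$ of concepts in $\mathcal C$ into three cases.

*Case 1: $|S|<t$.* There are at most $2^{(n+1)t}\le2^{t^2}$ such sets. Since $U$ is deterministic, each contributes one hypothesis.

*Case 2: $|S|\ge t$ and $\Gamma_{t^{20}}(S)\cap G=\emptyset$.* By Lemma 2.2 there are fewer than $2^{2t^{20}}$ such sets of each size, and there are at most $2^n$ sizes. Again each set contributes one hypothesis.

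*Case 3: $|S|\ge t$ and $\Gamma_{t^{20}}(S)$ contains some $\rho\in G$.* Every list formed in the attempt with $t$ and $\rho$ consists of examples of a concept in $\mathcal C$. Since $1/16+1/t\le1/8$, this attempt cannot be abandoned. Thus $U$ halts at this attempt or at an earlier one, and its output is a majority of $T$ members of $\mathcal H_t$. There are at most $2^{tT}\le2^{6t^2}$ such majorities.

Altogether,

$$|U(\mathcal C)|\le2^{t^2}+2^{n+2t^{20}}+2^{6t^2}\le2^{3t^{20}}.\qquad■$$

*Proof of Theorem 3.1.* Suppose that $M_i$ learns $\mathbf C$ by circuits. Let $q$ be its sample size for $n$, $s$, $\varepsilon=1/16$, and $\delta=1/2$. Lemma 3.3 applies to $C_{n,s}$ with $t$ polynomial in $n$ and $s$. So (a) implies (b).

A class of VC dimension $d$ on $X_n$ has at least $2^d$ members and, by Sauer's lemma (HKLW, Lemma 4.1), at most $2^{nd}+1$. So (b) and (c) are equivalent.

A fixed hypothesis of error greater than $\varepsilon$ is consistent with $m$ independent examples with probability at most $e^{-\varepsilon m}$. Since $U$ is always consistent, it fails with probability at most $|U(C_{n,s})|e^{-\varepsilon m}$. So (b) implies (d). Finally, (d) implies (a) by definition. ■

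*Proof of Lemma 3.1.* We shorten the list repeatedly by a factor of $t$, working on blocks so short that a union bound over all possible blocks is affordable. We cannot recognize the right choice at each level, so we try all sequences of choices. There are $t^{O(1)}$ choices per level and about $\log_tM$ levels, which gives polynomially many sequences.

*The advice.* A *block* is a list of $t^7$ examples. A *pattern* is a sequence of $t^6$ positions in $\{1,\ldots,t^7\}$. Applied to a block, it selects a list of length $t^6$. A *selector* consists of $t$ positions in $\{1,\ldots,t^6\}$ and $t$ bits. Applied to a list of length $t^6$, it gives a probe.

We read $\rho$ as $t^{13}$ patterns followed by $t^7+3$ selectors, ignoring unused bits. This takes

$$7t^{19}\log t+(t^7+3)(6t\log t+t)\le t^{20}$$

bits. If $\rho$ is uniform, all these objects are uniform and independent.

*The algorithm.* Let $L\ge0$ be least with $t^L\ge M$. Repeat $Z$ cyclically to obtain a list $Z_0$ of length $t^{L+6}$. A *reduction step* cuts the current list into consecutive blocks, applies one of the patterns in $\rho$ to all the blocks, and concatenates the results.

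Carry out all possible sequences of $L$ reduction steps. There are $t^{13L}\le(tM)^{13}$ sequences, and each ends with a list of length $t^6$. Apply every selector in $\rho$ to each of these lists. The resulting probes form $P(\rho,Z)$. The time bound follows.

*Two properties of random advice.* Put $\eta=1/(2t^2)$. Say that a pattern is *bad* for a block $B$ if the list $Y$ it selects satisfies

$$\operatorname{err}_B(h)>\operatorname{err}_Y(h)+\eta\quad\text{for some }h\in\mathcal H.$$

By Lemma 2.1, a random pattern is bad for a fixed block with probability at most $2^te^{-t^2/2}\le\eta/2$. By Lemma 2.1 again, the probability that more than a fraction $\eta$ of the $t^{13}$ patterns are bad for that block is at most $e^{-t^9/8}$. There are at most $2^{t^8}$ blocks. Hence, with probability at least $7/8$:

(i) For every block, at most a fraction $\eta$ of the patterns in $\rho$ are bad.

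Next, let $Y$ be a list of $t^6$ examples of a concept in $\mathcal C$. A random selector gives $t$ independent examples from the uniform distribution on the entries of $Y$, together with fair bits. So with probability at least $1/2$ its probe $\tau$ has $\operatorname{err}_Y(A(\tau))\le\gamma$. There are at most $2^{t^7}$ lists $Y$, and there are $t^7+3$ independent selectors. Hence, with probability at least $7/8$:

(ii) For every such $Y$, some selector in $\rho$ gives a probe $\tau$ with $\operatorname{err}_Y(A(\tau))\le\gamma$.

*Advice with both properties is good.* Fix such a $\rho$ and a list $Z$ as in the statement. All but fewer than $M$ entries of $Z_0$ lie in complete copies of $Z$. Therefore $\operatorname{err}_Z(h)\le\operatorname{err}_{Z_0}(h)+t^{-6}$ for every $h$.

Suppose that $Z_j$ has been defined, where $j<L$. Averaging (i) over its blocks, we find a pattern that is bad for at most a fraction $\eta$ of them. Let $Z_{j+1}$ result from the reduction step with that pattern. For every $h\in\mathcal H$, the error falls by at most $1$ on a block for which the pattern is bad, and by at most $\eta$ on any other block. So

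$$\operatorname{err}_{Z_j}(h)\le\operatorname{err}_{Z_{j+1}}(h)+2\eta=\operatorname{err}_{Z_{j+1}}(h)+t^{-2}.$$

The algorithm generates $Z_L$, because it tries every sequence of patterns. By (ii), some $\tau\in P(\rho,Z)$ has $\operatorname{err}_{Z_L}(A(\tau))\le\gamma$. Since $L\le t/6+1$,

$$\operatorname{err}_Z(A(\tau))\le\gamma+Lt^{-2}+t^{-6}\le\gamma+1/t.\qquad■$$

Lemma 3.3 is not restricted to polynomial running times. Put $d=\operatorname{VCdim}(U(\mathcal C))$. Then $U$ learns $\mathcal C$ in time polynomial in $n$, $d$, $1/\varepsilon$, and $\log(1/\delta)$. Conversely, a learner with time and sample size at most $t$, at error $1/16$ and confidence $1/2$, forces $d=O((n+t)^{20})$, where the constant depends only on the learner. Thus $d$ determines the time needed for learning up to a fixed polynomial.

Because the theorem holds in the worst case, it also covers samples that have been tampered with.

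**COROLLARY 3.1.** *For every polynomially predictable $\mathbf C$ there is a polynomial $p$ with the following property. Draw at least $(p(n,s)+\ln(1/\delta))/\varepsilon$ independent points from any distribution $D$. With probability at least $1-\delta$, for every $c\in C_{n,s}$ and every labeled set $S$ of $c$ that includes these points, $U(S)$ has error at most $\varepsilon$ under $D$.*

*Proof.* Both $c$ and $U(S)$ lie in $U(C_{n,s})$. Take $p\ge2\ln|U(C_{n,s})|$. By a union bound, with probability at least $1-\delta$ the points meet every symmetric difference of two members of this class that has probability greater than $\varepsilon$. Since $U(S)$ agrees with $c$ on the points, the claim follows. ■

In particular, an adversary who sees the entire computation may reorder the examples, duplicate them, and add any correctly labeled ones.

## 4. LEARNABILITY FROM MULTISETS

We turn to the question that HKLW raise after their Lemma 3.5.

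**DEFINITION 4.1.** $\mathbf C$ is *multiset learnable by* $\mathbf H$ if it is polynomially learnable by $\mathbf H$ using a deterministic algorithm that receives its examples in sorted order, with sample size polynomial in $n$, $s$, $1/\varepsilon$, and $\log(1/\delta)$.

The proof of Theorem 3.1 shows that every polynomially predictable class is multiset learnable by circuits. For a restricted hypothesis space it suffices to have some deterministic way of fitting the sample, however badly it generalizes.

**THEOREM 4.1.** *Let $\mathbf C$ be polynomially learnable by $\mathbf H$. Suppose that a deterministic polynomial-time algorithm $F$ finds a consistent hypothesis in $\mathbf H$ for every list of examples of a concept in $\mathbf C$. Then $\mathbf C$ is multiset learnable by $\mathbf H$.*

Tables provide such an $F$ when $\mathbf H$ consists of DNF formulas, decision trees, finite automata, or Boolean formulas.

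*Proof.* Let $A$ be the learner. Let $q(u)$ be a polynomial sample size that suffices for $\varepsilon=1/u$, $\delta=1/2$, and all $n,s\le u$. Choose a nondecreasing, polynomially bounded, efficiently computable power of two $t(u)$ that exceeds $64$, $u$, $q(u)$, and the running time of $A$ on such samples. We apply $A$ to a probe by using its first $q(u)$ examples and its bits.

Given a sorted list $Z$ of length $m$, find the largest $u$ with $t(u)^{20}\le\sqrt m$, and put $t=t(u)$. If there is no such $u\ge n$, or if $m>2^t$, output $F(Z)$. Otherwise apply $A$ to all probes in $P(\rho,Z)$, for all $\rho\in\Gamma_{t^{20}}(Z)$. Output the first hypothesis $h$ with $\operatorname{err}_Z(h)\le2/u$. If there is none, output $F(Z)$. This takes polynomial time.

The parameter $u$ grows at least as a fixed positive power of $m$. So once $m$ exceeds a polynomial in $n$, $s$, and $1/\varepsilon$, we have $u\ge\max(n,s,4/\varepsilon)$ and $m\le2^t$. Apply Lemma 3.1 to $C_{n,s}$ and the hypotheses with representations shorter than $t$ bits, taking $\gamma=1/u$. By Lemma 2.2, the algorithm resorts to $F$ on fewer than $2^{2t^{20}}$ lists of $m$ examples of concepts in $C_{n,s}$.

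All outputs on lists of $m$ examples of these concepts therefore lie in a fixed set of at most $2^t+2^{2t^{20}}\le2^{3\sqrt m}$ hypotheses. Every output has $\operatorname{err}_Z\le\varepsilon/2$. By Lemma 2.1, the probability that the output has error greater than $\varepsilon$ is at most

$$2^{3\sqrt m}e^{-\varepsilon^2m/2}.$$

This is at most $\delta$ once $m$ also exceeds a polynomial in $1/\varepsilon$ and $\log(1/\delta)$. ■

Removing the assumption about $F$ is exactly as hard as general derandomization. We use the known fact that promise-P $=$ promise-BPP is equivalent to the following statement (Buhrman and Fortnow, 1999; Goldreich, 2011):

$(*)$ A deterministic polynomial-time algorithm finds an accepted input of any circuit that accepts at least half of its inputs.

**THEOREM 4.2.** *Over Boolean domains, polynomial learnability by $\mathbf H$ implies multiset learnability by $\mathbf H$ for all $\mathbf C$ and all regular $\mathbf H$ if and only if promise-P $=$ promise-BPP.*

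*Proof.* Assume $(*)$, and define $A$, $u$, and $t$ as in the preceding proof. Repeat $Z$ cyclically until its length is the least power of two that is at least $tm$. This changes each empirical error by at most $1/t$. Build a circuit that takes $t$ positions in the extended list and $t$ bits, applies $A$ to the resulting probe, and accepts if the hypothesis has $\operatorname{err}_Z\le2/u$.

When $u\ge\max(n,s)$, this circuit accepts at least half of its inputs. Use $(*)$ to find one, and output the corresponding hypothesis. If any step fails, output $\emptyset$. The final estimate in the proof of Theorem 4.1 applies again.

For the converse, let $n\ge2$. For $Q\in\{0,1\}^{n-1}$ put $c_Q=\{Q0,Q1\}$. Let $\mathbf C$ consist of those $c_Q$, each of size $n$, for which $Q$ encodes a circuit that accepts at least half of its inputs. Let $\mathbf H$ contain $\emptyset$, $X_n$, and the singletons. In addition, let each pair $(Q,w)$ with $Q(w)=1$ represent $c_Q$.

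Then $\mathbf C$ is polynomially learnable by $\mathbf H$, without use of the order. Given $m$ examples, read $Q$ from a positive one and try $m$ random strings $w$. Output $\emptyset$ if there is no positive example or no string is accepted.

Suppose there is a multiset learner, and let $m$ be its sample size for $\varepsilon=1/4$ and $\delta=1/2$. Consider the uniform distribution on $Q0$, $Q1$, and any third point. The only hypothesis of error at most $1/4$ is $c_Q$. So on some multiset of $m$ examples from these three points, the learner outputs a pair $(Q,w)$ with $Q(w)=1$. There are at most $(m+1)^2$ such multisets, and trying them all establishes $(*)$. ■

The counting arguments above need a finite domain. HKLW also allow real vectors at unit cost, under the usual measurability conditions. In that setting we obtain random bits from the labels alone. The analysis of modular sums below is of the kind used for bit-fixing sources by Kamp and Zuckerman (2007).

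**THEOREM 4.3.** *Let $X_n\subseteq\mathbf R^n$, in the uniform cost model. Suppose that $\mathbf H$ is regular and that one can efficiently compute a representation in $\mathbf H$ of any given finite union of closed intervals of the lexicographic order. If $\mathbf C$ is polynomially learnable by $\mathbf H$, then it is multiset learnable by $\mathbf H$.*

*Proof.* By Theorem 3.1 of HKLW, there is a deterministic learner $A$ for ordered samples whose sample size is polynomial in $\log(1/\delta)$ and the other parameters. Hence there is a constant $\beta>0$ such that, for all $q\ge\mathrm{poly}(n,s,1/\varepsilon)$, its output on $q$ examples has error greater than $\varepsilon$ with probability at most $e^{-q^\beta}$.

Let the sorted examples be $z_1,\ldots,z_m$, with labels $a_1,\ldots,a_m$. We may assume that $m$ exceeds a large constant. Put $q=\lfloor m^{1/12}\rfloor$ and $K=m/(4q^2)$. Let $p$ be the least prime greater than $qm$, so that $p\le2qm$. For each residue $r$ modulo $4q$, let

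$$I_r=\{i:1\le i<m,\ i\equiv r \pmod{4q}\}.$$

Call $r$ *rich* if $a_i\ne a_{i+1}$ for at least $K$ indices $i\in I_r$.

*Case 1: no residue is rich.* The labels change fewer than $m/q$ times. Output the union of the intervals spanned by the maximal runs of positive examples. This hypothesis is consistent and belongs to a fixed class of VC dimension $d\le2(m/q+1)$. By Blumer *et al.* (1989), except with probability $\delta/2$, all consistent members of that class have error at most $\varepsilon$, provided that

$$m\ge\max\left(\frac4\varepsilon\log\frac4\delta,\ \frac{8d}\varepsilon\log\frac{13}\varepsilon\right).$$

This holds once $m$ exceeds a polynomial in $1/\varepsilon$ and $\log(1/\delta)$.

*Case 2: some residue is rich.* For any $r$, call a position a *post* if it is not of the form $i$ or $i+1$ with $i\in I_r$. There are $m'\ge m-m/(2q)-2$ posts. Put

$$R_k=\sum_{i\in I_r}(a_i+a_{i+1})\,i^k\bmod p\qquad(1\le k\le q).$$

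Select distinct posts $j_1,\ldots,j_q$, where $j_k$ has rank $R_k\bmod(m'-k+1)$, counting from zero, among the posts not yet used. Let $h_r=A(z_{j_1},\ldots,z_{j_q})$. The algorithm outputs $h_r$ for the least rich $r$.

We claim that for each fixed $r$,

$$\Pr[r\text{ is rich and }h_r\text{ has error}>\varepsilon]\le e^{-K/6}+2e^2e^{-q^\beta}.\tag{1}$$

A union bound over the $4q$ residues then proves the theorem.

For the analysis, break ties in the sorting by independent uniform real tags. This does not change the sorted list of examples. Condition on the tagged examples at the posts. By the Markov property of order statistics, the unordered pairs $\{z_i,z_{i+1}\}$ with $i\in I_r$ are then independent. Each consists of two independent draws conditioned to lie in the corresponding gap between posts, or beyond the end post.

Thus $a_i+a_{i+1}$ is binomial with two trials and some success probability $\theta_i$. Let $v_i=2\theta_i(1-\theta_i)\le1/2$ be the probability that the two labels differ, and let $V=\sum_{i\in I_r}v_i$. If $V<K/2$, the multiplicative Chernoff bound shows that $r$ is rich with conditional probability at most $e^{-K/6}$.

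Suppose that $V\ge K/2$. For a nonzero $\xi\in\mathbf Z_p^q$, the polynomial $f(i)=\sum_k\xi_ki^k$ is nonconstant and takes each value modulo $p$ at most $q$ times. Put $\Delta=K/(8q)$. At most $q(2\Delta+1)\le K/2$ indices have $f(i)$ within distance $\Delta$ of a multiple of $p$. The other indices contribute at least $K/4$ to $V$, and for them $|\sin(\pi f(i)/p)|\ge2\Delta/p$. The conditional Fourier coefficient of $R=(R_1,\ldots,R_q)$ at $\xi$ therefore has absolute value

$$\prod_{i\in I_r}\left(1-2v_i\sin^2\frac{\pi f(i)}p\right)\le\exp\left(-\frac{2K\Delta^2}{p^2}\right)\le\exp\left(-\frac m{2^{13}q^{10}}\right)\le p^{-q}.$$

The last inequality holds for large $m$, since $m\ge q^{12}$ and $\ln p=O(\ln q)$. By Fourier inversion, $R$ takes each value with conditional probability at most $2p^{-q}$.

The hypothesis $h_r$ is determined by $R$ and the examples at the posts. So the probability that $V\ge K/2$ and $h_r$ has error greater than $\varepsilon$ is at most twice the failure probability obtained when $R$ is replaced by an independent uniform vector.

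With a uniform vector, any particular sequence of positions is selected with probability at most

$$\prod_{k=1}^q\frac{1+1/q}{m'-k+1}\le\prod_{k=1}^q\frac{(1+1/q)^2}{m-k+1}\le e^2\prod_{k=1}^q\frac1{m-k+1}.$$

A uniformly random sequence of $q$ distinct positions in the sorted sample yields exactly $q$ independent examples. The failure probability with a uniform vector is therefore at most $e^2e^{-q^\beta}$. This proves (1). ■

## 5. SMALL CIRCUITS AND SHORT OUTPUTS

We return to Boolean domains. Blumer *et al.* (1987) state Occam's razor in terms of the complexity of the hypothesis. If this means the size of the smallest circuit for the concept that is output, then their formulation also has a deterministic converse. We use two known results.

**LEMMA 5.1** (Schapire, 1990). *If $\mathbf C$ is polynomially predictable, there is a randomized algorithm that takes $s$ and a labeled set of size $m$ of a concept in $C_{n,s}$, runs in time polynomial in $n$, $s$, and $m$, and with probability at least $1/2$ outputs a consistent circuit of size polynomial in $n$, $s$, and $\log m$.*

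**LEMMA 5.2** (Umans, 2003). *There are a constant $\kappa\ge1$ and a deterministic algorithm that takes a truth table $w$ and an integer $\sigma\ge4$, and lists strings of length $\sigma$ in time polynomial in $|w|$ and $\sigma$, with the following property. If $w$ has circuit complexity at least $\sigma^\kappa$, then every circuit of size at most $\sigma$ that accepts at least half of its inputs accepts a listed string (truncated to its input length).*

**THEOREM 5.1.** *If $\mathbf C$ is polynomially predictable, there are a polynomial $p$, a constant $\alpha<1$, and a deterministic algorithm with the following property. Given $s$ and a labeled set of size $m$ of a concept in $C_{n,s}$, it runs in time polynomial in $n$, $s$, and $m$, and outputs a consistent hypothesis whose circuit complexity is at most $p(n,s)m^\alpha$.*

*Proof.* Since $\log m\le n$, the size bound in Lemma 5.1 is a polynomial in $n$ and $s$. For a fixed set of at most $b$ examples, consider the test of whether given coins make that algorithm produce a consistent circuit within the size bound. This test has a circuit of size $\sigma=(2nsb)^e$, for some integer constant $e\ge2$. Take $b=\lceil m^{1/(2e\kappa)}\rceil$.

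Cut the sorted input $S$ into $\lceil m/b\rceil$ consecutive groups of at most $b$ examples. Regard the encoding of $S$, padded to a power of two, as a truth table $w$. Run the algorithm of Lemma 5.1 on each group with all the coin sequences that Lemma 5.2 produces from $w$ and $\sigma$.

If some sequence succeeds for each group, output a circuit that compares its input with the group boundaries and applies the circuit for the appropriate group. Its size is $\lceil m/b\rceil\,\mathrm{poly}(n,s)$.

Otherwise output the table of $S$. In this case Lemma 5.2 implies that $w$ has a circuit of size less than $\sigma^\kappa\le\mathrm{poly}(n,s)\sqrt m$. Binary search in the sorted list, using $O(n^2)$ copies of that circuit, decides whether a point is a positive point of $S$. So the table has circuit complexity at most $\mathrm{poly}(n,s)\sqrt m$. The theorem follows with $\alpha=1-1/(2e\kappa)$. ■

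In the second case the small circuit exists, but the algorithm does not find it. An argument of Kabanets and Cai (2000) shows what finding it would imply.

**THEOREM 5.2.** *Suppose that for every polynomially predictable class, the algorithm in Theorem 5.1 can be chosen so that its output is a circuit encoded in at most $p(n,s)m^\alpha$ bits. Then $\mathrm{BPP}\ne\mathrm{NEXP}$.*

*Proof.* Assume that $\mathrm{BPP}=\mathrm{NEXP}$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$, so smallest consistent circuits can be found in random polynomial time. Hence the class of all circuits is polynomially predictable. Take the supposed algorithm for this class, and choose $\beta>0$ such that $p(n,s)2^{\alpha n}<2^n-2$ for $s=\lfloor2^{\beta n}\rfloor$ and all large $n$.

Run the algorithm, within its time bound, on the whole truth table of a random function on $X_n$. By counting, with probability at least $3/4$ it fails to return a consistent circuit shorter than $2^n-2$ bits. Every such failure proves that the function has no circuit of size $s$.

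We can thus generate truth tables of exponential circuit complexity with zero error, in expected time polynomial in their length. The generator of Impagliazzo and Wigderson (1997) turns such tables into polynomial-time simulations of BPP algorithms, so $\mathrm{BPP}=\mathrm{ZPP}$. Then $\mathrm{NEXP}\subseteq\mathrm{NP}$, contrary to the nondeterministic time hierarchy theorem. ■

We do not know whether Theorem 5.1 holds with $\alpha=0$.
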